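\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of ergodicity for adaptive Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\L}atuszy\'nski and Rosenthal proved that a uniformly ergodic random scan Gibbs sampler remains ergodic when its selection probabilities are adapted, provided they stay away from zero and their increments vanish in probability. We give a short proof from first principles, which needs no small sets, no coupling and no simultaneous uniform ergodicity. The same argument gives their general theorems for adaptive Metropolis-within-Gibbs samplers, without using reversibility. We also give a short proof that their counter-example is transient with probability one.
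\end{abstract}

\section{Introduction}\label{sec_intro}

A random scan Gibbs sampler explores a distribution $\pi$ on a product space by repeatedly picking a coordinate and redrawing it from its conditional distribution. Its efficiency depends on the vector $\alpha$ of selection probabilities. A good $\alpha$ is rarely known in advance, so it is natural to learn one during the run (see e.g.\ \cite{LC,CLR}). The resulting process is not Markovian, and it need not converge to $\pi$.

The basic positive result is due to {\L}atuszy\'nski and Rosenthal \cite[Theorem~4.1]{LR}, and was published with Roberts as \cite[Theorem~4.2]{LRR}. Suppose that the adapted probabilities $\alpha_n$ are bounded below by $\eps>0$, that $|\alpha_n-\alpha_{n-1}|\to0$ in probability, and that the Gibbs kernel $P_\beta$ is uniformly ergodic for one fixed $\beta$. Then the adaptive sampler converges to $\pi$ in total variation. If the increments vanish uniformly over the starting values, the convergence is uniform too.

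The proof in \cite{LR,LRR} has two stages. The first shows that all the kernels $P_\alpha$ converge at a common rate, using the theory of small sets \cite{MT} and the minorisation bound \cite[Theorem~8]{RR04}. The second applies \cite[Theorem~1]{RR07}, which couples the adaptive process to one whose adaptation has been stopped. The uniform statement is obtained by inspecting that coupling. For Metropolis-within-Gibbs samplers the first stage also needs a quantitative lemma on reversible chains and two results of \cite{RR98}. Other general theorems can serve for the second stage. The closest to our argument is \cite[Theorem~2.1]{FMP}, which avoids coupling; see also \cite{LV} for an elementary treatment of ergodic averages, and \cite{Chotard} for a recent use of the coupling. Each of these still takes convergence of the kernels $P_\alpha$ as an input, so the first stage remains.

Our proof has no first stage. We let $L\in[0,1]$ be the largest asymptotic bias of the sampler over test functions that may depend, in a Lipschitz way, on the current selection probabilities. Applying $P_\alpha^m$ to such functions does not reduce their asymptotic bias. The result is a mixture of a nearly constant function, with weight $\eps^m$, and another test function of the same kind. Hence
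\[
L\;\le\;\eps^m r_m+(1-\eps^m)L,
\qquad\text{where}\quad r_m=\sup_x\|P_\beta^m(x,\cdot)-\pi\|_{TV},
\]
and so $L\le r_m\to0$. Nothing has to be proved about the convergence of any other kernel, and no result on Markov chains or adaptive algorithms is quoted.

Several ingredients are borrowed. That $P_\alpha$ dominates a multiple of $P_\beta$ and is Lipschitz in $\alpha$ was observed in \cite{LR}, and splitting off a dominated part of a kernel is Doeblin's device. Test functions that are Lipschitz in the adaptation parameter appear in \cite{AM}, and our Step~1 is a form of the telescoping estimates in \cite{AR,AM,FMP}. What we add is to close the argument by a maximum principle for $L$, which we have not seen used for adaptive samplers.

Section~\ref{sec_prelim} fixes notation, and Section~\ref{sec_counter} recalls the counter-example of \cite{LR}. Section~\ref{sec_gibbs} contains the main theorem and its complete proof, and depends only on Section~\ref{sec_prelim}. Section~\ref{sec_mwg} extends the proof to Metropolis-within-Gibbs samplers. In Section~\ref{sec_counter_proof} we show that the counter-example is almost surely transient, as conjectured in \cite[Remark~3.3]{LR}.

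\section{Preliminaries}\label{sec_prelim}

Let $\pi$ be a probability measure on $\X=\X_1\times\dots\times\X_d$, and write $x_{-i}$ for $x\in\X$ with its $i$-th coordinate deleted. Let $P_i$ be the kernel that keeps $x_{-i}$ and redraws $x_i$ from the conditional distribution $\pi(\cdot|x_{-i})$. Fix $0<\eps\le1/d$ and put
\[
\Y:=\Big\{\alpha\in[\eps,1]^d:\ \sum_{i=1}^d\alpha_i=1\Big\}.
\]
Decreasing $\eps$ only enlarges $\Y$, so we may take $\eps<1$. The random scan Gibbs sampler \texttt{RSG($\alpha$)} has kernel $P_\alpha:=\sum_i\alpha_iP_i$. Its adaptive version starts from $X_0=x_0$ and $\alpha_0\in\Y$, and repeats the following for $n=1,2,\dots$

\begin{alg}[\texttt{AdapRSG}]\label{alg_rsg}~
\begin{enumerate}
\item Compute $\alpha_n\in\Y$ from the history up to time $n-1$.
\item Given that history and $\alpha_n$, draw $X_n\sim P_{\alpha_n}(X_{n-1},\cdot)$.
\end{enumerate}
\end{alg}

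All functions, update rules and kernels are taken to be jointly measurable in their arguments. We write $\mu(u)=\int u\,\mathrm{d}\mu$, so that $\|\mu-\nu\|_{TV}=\sup_{0\le u\le1}\{\mu(u)-\nu(u)\}$ for probability measures $\mu,\nu$. The quantity of interest is
\[
T(x_0,\alpha_0,n):=\|\Prob(X_n\in\cdot\mid X_0=x_0,\alpha_0)-\pi\|_{TV}.
\]
The sampler \texttt{RSG($\beta$)} is \emph{uniformly ergodic} if
\[
r_m:=\sup_{x\in\X}\|P_\beta^m(x,\cdot)-\pi\|_{TV}
\]
tends to zero geometrically. We shall only use that $r_m\to0$.

The choice of norm on $\mathbb{R}^d$ does not affect the theorems, and we take $|\alpha|=\sum_i|\alpha_i|$. For $\alpha,\alpha',\beta\in\Y$ and $0\le u\le1$ we have
\begin{equation}\label{eq_facts}
\pi P_\alpha=\pi,\qquad
|P_\alpha u-P_{\alpha'}u|\le|\alpha-\alpha'|,\qquad
P_\alpha\ge\eps P_\beta,
\end{equation}
because $\pi P_i=\pi$, $\,0\le P_iu\le1$ and $\alpha_i\ge\eps\ge\eps\beta_i$, respectively.

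\section{A counter-example}\label{sec_counter}

The following example from \cite{LR} shows that ordinary ergodicity of \texttt{RSG($\beta$)} does not make \texttt{AdapRSG} converge, even if $\alpha_n\to\beta$.

\begin{example}\label{ex_stair}
Take $\pi(i,j)\propto j^{-2}$ on the pairs of positive integers with $i\in\{j,j+1\}$, and let $8<a_n\nearrow\infty$. When $X_{n-1}=(i,j)$, use
\[
\alpha_n=\Big(\frac12+\frac4{a_n},\ \frac12-\frac4{a_n}\Big)\quad\text{if } i=j,
\]
and the same two probabilities in reverse order if $i=j+1$.
\end{example}

Proposition~3.2 of \cite{LR} gives $\Prob(X_{n,1}\to\infty)>0$, where $X_{n,1}$ is the first coordinate of $X_n$, for a specially constructed sequence with $a_n\le10+\log n$. The next statement covers that sequence, and is proved in Section~\ref{sec_counter_proof}.

\begin{prop}\label{prop_transient}
If $a_n=O(n^{1/7})$ in Example~\ref{ex_stair}, then $\Prob(X_{n,1}\to\infty)=1$ from every starting state. In particular $T(x_0,\alpha_0,n)\to1$.
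\end{prop}

\section{Ergodicity of adaptive random scan Gibbs samplers}\label{sec_gibbs}

We now come to the main theorem, which is Theorem~4.1 of \cite{LR}.

\begin{thm}\label{thm_main}
Consider \texttt{AdapRSG} started from $x_0\in\X$ and $\alpha_0\in\Y$, and suppose that
\begin{itemize}
\item[(a)] $|\alpha_n-\alpha_{n-1}|\to0$ in probability;
\item[(b)] \texttt{RSG($\beta$)} is uniformly ergodic for some $\beta\in\Y$.
\end{itemize}
Then $T(x_0,\alpha_0,n)\to0$. If (a) is strengthened to
\begin{itemize}
\item[(a$'$)] $\sup_{x_0,\alpha_0}|\alpha_n-\alpha_{n-1}|\to0$ in probability,
\end{itemize}
then $\sup_{x_0,\alpha_0}T(x_0,\alpha_0,n)\to0$.
\end{thm}

\begin{proof}
Since $\Y$ is bounded, (a) gives $\delta_n:=\E|\alpha_n-\alpha_{n-1}|\to0$. For $c\ge0$, let $\F_c$ consist of the functions $f:\Y\times\X\to[0,1]$, written $f_\alpha(x)$, such that $|f_\alpha(x)-f_{\alpha'}(x)|\le c|\alpha-\alpha'|$ for all $\alpha,\alpha',x$. Put
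\begin{equation}\label{eq_L}
e_n(f):=\E\big[f_{\alpha_n}(X_n)-\pi(f_{\alpha_n})\big],
\qquad
L:=\sup_{c\ge0}\ \limsup_{n\to\infty}\ \sup_{f\in\F_c}e_n(f).
\end{equation}
Then $0\le L\le1$ and $T(x_0,\alpha_0,n)=\sup_{f\in\F_0}e_n(f)$, so it suffices to show that $L=0$. Fix $m\ge1$ and let $f\in\F_c$.

\medskip\noindent\emph{Step 1: go back $m$ steps.}
Define $(\bP f)_\alpha:=P_\alpha f_\alpha$. By (\ref{eq_facts}), $\bP f\in\F_{c+1}$. Condition on $(\alpha_n,X_{n-1})$, use $\pi P_\alpha=\pi$, and then replace $\alpha_n$ by $\alpha_{n-1}$, to get
\[
e_n(f)=\E\big[(\bP f)_{\alpha_n}(X_{n-1})-\pi\big((\bP f)_{\alpha_n}\big)\big]
\le e_{n-1}(\bP f)+2(c+1)\delta_n.
\]
Applying this $m$ times gives, for $n\ge m$,
\begin{equation}\label{eq_back}
e_n(f)\le e_{n-m}(\bP^mf)+2(c+m)(\delta_{n-m+1}+\dots+\delta_n).
\end{equation}

\noindent\emph{Step 2: split off $P_\beta^m$.}
Let $s:=\eps^m$ and $g_\alpha:=P_\beta^mf_\alpha$, and define $h$ by
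\begin{equation}\label{eq_split}
\bP^mf=sg+(1-s)h.
\end{equation}
By (\ref{eq_facts}), $(P_\alpha^m-sP_\beta^m)/(1-s)$ is a Markov kernel, so $0\le h\le1$. As $\bP^mf\in\F_{c+m}$ and $g\in\F_c$, it follows that $h\in\F_{c'}$ with $c':=(2c+m)/(1-s)$. Also
\begin{equation}\label{eq_g}
g_\alpha(x)-\pi(g_\alpha)=P_\beta^mf_\alpha(x)-\pi(f_\alpha)\le\|P_\beta^m(x,\cdot)-\pi\|_{TV},
\end{equation}
so $e_{n-m}(g)\le r_m$. Substituting (\ref{eq_split}) into (\ref{eq_back}), we obtain
\[
\sup_{f\in\F_c}e_n(f)\le sr_m+(1-s)\sup_{h\in\F_{c'}}e_{n-m}(h)+o(1)
\qquad\text{as } n\to\infty.
\]
Taking $\limsup_n$ and then $\sup_c$ gives $L\le sr_m+(1-s)L$, that is, $L\le r_m$. Since $m$ was arbitrary, (b) yields $L=0$.

\medskip
Under (a$'$) we have $\sup_{x_0,\alpha_0}\delta_n\to0$, so the $o(1)$ term, which is the last term of (\ref{eq_back}), is uniform in the starting values. Let the suprema over test functions in (\ref{eq_L}) and in the last display run over $x_0,\alpha_0$ as well. Then $L=0$ as before, and so $\sup_{x_0,\alpha_0}T(x_0,\alpha_0,n)\to0$.
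\end{proof}

\begin{remark}\label{rem_main}
\begin{enumerate}
\item The only property of the Markov kernels $P_i$ that we used is $\pi P_i=\pi$. Taking them to be fixed Metropolis updates proves Theorem~5.7 of \cite{LR}, in which (b) is assumed of the Metropolis-within-Gibbs sampler itself.

\item The proof also says something when (b) fails. Suppose the $\sigma$-field on $\X$ is countably generated, so that the right side of (\ref{eq_g}) is measurable. Averaging it, instead of bounding it by $r_m$, shows that under (a) alone
\[
\limsup_{n\to\infty}T(x_0,\alpha_0,n)\le
\inf_{m\ge1}\ \limsup_{n\to\infty}\ \E\|P_\beta^m(X_n,\cdot)-\pi\|_{TV}.
\]
Thus the containment condition of \cite[Theorem~2]{RR07} need only be checked for the single kernel $P_\beta$.
\end{enumerate}
\end{remark}

\section{Adaptive random scan adaptive Metropolis-within-Gibbs}\label{sec_mwg}

Now let coordinate $i$ be updated by a Metropolis kernel $P_{x_{-i},\gamma_i}$ on $\X_i$, whose proposal depends on a parameter $\gamma_i\in\Gamma_i$. This kernel leaves $\pi(\cdot|x_{-i})$ invariant; its Metropolis form and its reversibility will play no further role. For $\gamma=(\gamma_1,\dots,\gamma_d)$, let $K_{i,\gamma}$ be the $\pi$-invariant kernel on $\X$ that keeps $x_{-i}$ and moves $x_i$ by $P_{x_{-i},\gamma_i}$. Write
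\[
\theta:=(\alpha,\gamma),\qquad P_\theta:=\sum_{i=1}^d\alpha_iK_{i,\gamma},
\]
and measure a change of proposal parameters by
\[
D(\gamma,\gamma'):=\max_i\ \sup_{x\in\X}\|P_{x_{-i},\gamma_i}(x_i,\cdot)-P_{x_{-i},\gamma_i'}(x_i,\cdot)\|_{TV}.
\]
The algorithm \texttt{AdapRSadapMwG} is Algorithm~\ref{alg_rsg} with $\theta_n=(\alpha_n,\gamma_n)$ in place of $\alpha_n$, where $\gamma_n$ denotes the vector of proposal parameters used to draw $X_n$. As in \cite{LR}, the starting value $\gamma_0$ is suppressed in the notation, and $D(\gamma_n,\gamma_{n-1})$ is taken to be measurable.

\begin{ass}\label{ass_minor}
For each $i$ there are $s_i>0$ and an integer $m_i\ge1$ with the following property. For all $x_{-i}$ and $\gamma_i$, some probability measure $\nu_{x_{-i},\gamma_i}$ satisfies
\[
P_{x_{-i},\gamma_i}^{m_i}(x_i,\cdot)\ge s_i\,\nu_{x_{-i},\gamma_i}(\cdot)\qquad\text{for all } x_i\in\X_i.
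\]
\end{ass}

The next result is Theorem~6.2 of \cite{LR}. When each $\Gamma_i$ is a single point, it is their Theorem~5.2.

\begin{thm}\label{thm_mwg}
Consider \texttt{AdapRSadapMwG}. Suppose that (a) and (b) of Theorem~\ref{thm_main} hold, together with
\begin{itemize}
\item[(c)] Assumption~\ref{ass_minor};
\item[(d)] $D(\gamma_n,\gamma_{n-1})\to0$ in probability.
\end{itemize}
Then $T(x_0,\alpha_0,n)\to0$. If (a$'$) holds and also
\begin{itemize}
\item[(d$'$)] $\sup_{x_0,\alpha_0}D(\gamma_n,\gamma_{n-1})\to0$ in probability,
\end{itemize}
then $\sup_{x_0,\alpha_0}T(x_0,\alpha_0,n)\to0$.
\end{thm}

Following \cite{RR98}, we imitate a Gibbs update by a run of Metropolis updates of one coordinate. In \cite{RR98,LR} the run has to dominate a multiple of the Gibbs update, which is where reversibility enters. Here it only has to be close to the Gibbs update.

\begin{proof}
Define $\delta_n$, $\F_c$, $e_n$, $L$ and $\bP$ as in the proof of Theorem~\ref{thm_main}, with $\theta$ in place of $\alpha$ and the bounded pseudometric $|\alpha-\alpha'|+D(\gamma,\gamma')$ in place of $|\alpha-\alpha'|$. Then $\delta_n\to0$ by (a) and (d). Each of the maps $f_\theta\mapsto K_{i,\gamma}f_\theta$ and $f_\theta\mapsto P_\theta f_\theta$ sends $\F_c$ into $\F_{c+1}$, so Step~1 is unchanged.

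For Step~2, fix $\ell,m\ge1$ and replace $P_\beta^m$ by the $\pi$-invariant kernel
\[
H_\gamma:=\Big(\sum_{i=1}^d\beta_iK_{i,\gamma}^\ell\Big)^m.
\]
Since $P_\theta^\ell\ge\sum_i\alpha_i^\ell K_{i,\gamma}^\ell\ge\eps^\ell\sum_i\beta_iK_{i,\gamma}^\ell$, we have $P_\theta^{\ell m}\ge sH_\gamma$ with $s:=\eps^{\ell m}$. For $f\in\F_c$, the function $g_\theta:=H_\gamma f_\theta$ lies in $\F_{c+\ell m}$. Hence $\bP^{\ell m}f=sg+(1-s)h$ with $h\in\F_{c'}$, where $c':=2(c+\ell m)/(1-s)$. Using (\ref{eq_back}) with $\ell m$ steps, we conclude as before that
\begin{equation}\label{eq_LH}
L\le\sup_{\gamma,x}\|H_\gamma(x,\cdot)-\pi\|_{TV}.
\end{equation}

It remains to bound the right side. By (c), applying $P_{x_{-i},\gamma_i}^{m_i}$ to a function $u:\X_i\to[0,1]$ multiplies $\sup u-\inf u$ by at most $1-s_i$. By invariance, the mean of $u$ under $\pi(\cdot|x_{-i})$ lies between the infimum and the supremum of $P_{x_{-i},\gamma_i}^\ell u$. This gives Doeblin's bound
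\[
\|K_{i,\gamma}^\ell(x,\cdot)-P_i(x,\cdot)\|_{TV}\le\eta_\ell:=\max_j(1-s_j)^{\lfloor\ell/m_j\rfloor}
\qquad\text{for all } i,\gamma,x.
\]
Replacing the $m$ factors of $H_\gamma$ by $P_\beta$ one at a time costs at most $\eta_\ell$ each, so (\ref{eq_LH}) gives $L\le r_m+m\eta_\ell$. Let $\ell\to\infty$ and then $m\to\infty$ to get $L=0$.

Under (a$'$) and (d$'$) we have $\sup_{x_0,\alpha_0}\delta_n\to0$, and the uniform statement follows by including $x_0,\alpha_0$ in the suprema over test functions.
\end{proof}

\section{Proof of Proposition~\ref{prop_transient}}\label{sec_counter_proof}

As in \cite{LR}, we reduce to a nearest-neighbour walk and use a concentration inequality. A single drift estimate replaces the blocks and the coupling used there. We need Azuma's inequality \cite{Azuma}: if $\xi_1,\dots,\xi_N$ are martingale differences with $|\xi_n|\le B$, then $\Prob(\sum_n\xi_n\le-t)\le\exp\{-t^2/(2NB^2)\}$ for $t>0$.

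Let $Z_n:=X_{n,1}+X_{n,2}-2\in\{0,1,\dots\}$ and $b_n:=4/a_n$. Given the past and $Z_{n-1}=z$, the walk moves to $z+1$ with probability $(\frac12+b_n)u_z$, moves to $z-1$ with probability $(\frac12-b_n)v_z$, and otherwise stays at $z$. The full conditionals of $\pi$ give $(u_0,v_0)=(\frac12,0)$ and, for $i\ge2$,
\[
(u_{2i-3},v_{2i-3})=(t_i,\tfrac12),\qquad
(u_{2i-2},v_{2i-2})=(\tfrac12,1-t_i),
\]
where $t_i:=(i-1)^2/(i^2+(i-1)^2)$. Thus $u_z\ge1/5$ for all $z$. For $z\ge1$, the ratio $v_z/u_z$ equals $1+\frac{2z+4}{(z+1)^2}$ if $z$ is odd and $1+\frac{2z+2}{z^2+2z+2}$ if $z$ is even. In both cases
\begin{equation}\label{eq_ratio}
v_z\le(1+2/z)\,u_z.
\end{equation}

Fix $N$, and put
\[
M:=a_N,\qquad w_k:=(\min\{k,M\})^2,\qquad V(z):=\sum_{k=1}^zw_k\le M^2z.
\]
For all $n\le N$ and $z\ge0$ we have
\[
v_zw_z\le(1+2b_n)\,u_zw_{z+1}.
\]
This is trivial for $z=0$. For $1\le z\le M-1$ it follows from (\ref{eq_ratio}) and $(1+2/z)z^2\le(z+1)^2$. For $z>M-1$ it follows from (\ref{eq_ratio}), $w_z\le w_{z+1}$ and $2/z\le8/M\le2b_n$. Consequently, given the past and $Z_{n-1}=z$, the mean of $V(Z_n)-V(Z_{n-1})$ is
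\[
(\tfrac12+b_n)u_zw_{z+1}-(\tfrac12-b_n)v_zw_z
\ \ge\ b_n(1+2b_n)\,u_zw_{z+1}\ \ge\ \frac4{5M}.
\]
The increments of $V(Z_n)$ are bounded by $M^2$. Hence $V(Z_N)\ge4N/(5M)+\sum_{n\le N}\xi_n$ for martingale differences $\xi_n$ with $|\xi_n|\le2M^2$, and Azuma's inequality gives
\[
\Prob\Big(Z_N\le\frac{2N}{5a_N^3}\Big)
\le\Prob\Big(V(Z_N)\le\frac{2N}{5M}\Big)
\le\exp\Big\{-\frac{N}{50\,a_N^6}\Big\}.
\]
If $a_N=O(N^{1/7})$, these bounds are summable and $N/a_N^3\to\infty$. By the Borel--Cantelli lemma, $X_{N,1}\ge Z_N/2\to\infty$ almost surely. In particular $\Prob(X_N\in A)\to0$ for every finite set $A$, so $T(x_0,\alpha_0,N)\to1$. \qed

\end{document}
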